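\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}

\title{The Computational Sample Complexity of\\ Low-Rank Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mahalanobis distance of rank $r$ on $\R^d$ can be learned from about $dr$ Close/Far labels under any data distribution, but the convex methods for this task use about $d^2$. We show that the gap is computational, whatever form the learned predictor takes. Assuming exponential hardness of continuous learning with errors, no polynomial-time algorithm learns rank-two metrics with nearly optimal sample complexity, either from noiseless labels or under Logistic noise. Under the conjectured hardness of detecting a planted Boolean vector, we determine the cost up to lower-order factors. Efficient learning then needs $d^2$ noiseless labels, or $\min\{d/\eps^2,d^2/\eps\}$ noisy labels for excess risk $\eps$, even at rank one, and these numbers suffice at full rank. We also give an unconditional reduction: a subquadratic learner for rank two would improve the noise tolerance of Kearns and Li for learning halfspaces by a polynomial factor. The main tool is that a rank-two metric can absorb the outliers of a linear predictor.
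\end{abstract}

\section{Introduction}

Linear distance metric learning (DML) seeks a linear map $A^\top$ under which Euclidean distances agree with given judgments about which pairs of points are close. Equivalently, it seeks a positive semi-definite (p.s.d.) matrix $M=AA^\top$ and measures a difference $z$ by $\|z\|_M^2=z^\top Mz$. If $A\in\R^{d\times r}$ with $r\ll d$, the metric is also a dimensionality reduction.

\citet{ALP} analyze a convex formulation of this problem with noisy labels. They fit all entries of $M$ from $\tilde O(d^2/\eps^2)$ pairs, and obtain a low-rank metric by truncating the result. Their sample size does not decrease when the true metric has low rank, although such a metric has only $dr$ parameters. Efficient methods that do use about $dr$ examples rely on a special distribution or on norm and incoherence bounds \citep{MJN,CY}.

This paper asks whether an efficient method can profit from low rank under every distribution. Under established hardness assumptions, it cannot.

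\subsection{Formulation}
We observe $N$ i.i.d.\ pairs of points, each through its difference $z\in\R^d$ and a label $\ell\in\{-1,+1\}$, where $-1$ means Close and $+1$ means Far. The label is governed by the \emph{score}
\[
s^*(z)=\|z\|_{M^*}^2-\tau^*,\qquad M^*\succeq0,\quad \tau^*\ge0 .
\]
It is the sign of the score, either exactly or after adding Logistic noise. The goal is only to predict the label of a new pair. The learner need not return a metric, so our lower bounds apply equally to kernel methods and neural encoders.

\subsection{Our core results}
Table~\ref{tbl:main} summarizes the sample complexities. Its first two rows follow from standard arguments (Proposition~\ref{prop:upper}). The new results are the following.
\begin{itemize}
\item Assume that continuous learning with errors (CLWE) needs exponential time. Then every polynomial-time learner for rank-two metrics needs $d^{c}$ times more examples than is statistically necessary (Theorem~\ref{thm:lattice}). Here $c>0$ depends on the exponent of its running time. This holds without noise, and also when the Logistic model is exactly correct.
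\item Assume that a planted Boolean vector is hard to detect from subquadratically many samples. Then rank one is as expensive as full rank, at every polynomially small accuracy (Theorem~\ref{thm:tight}).
\item An efficient learner for rank two with $d^{2-\delta}$ examples would weakly learn halfspaces in $\R^n$, under every distribution, with a fraction $\Omega(n^{-1+\delta})$ of adversarial labels (Theorem~\ref{thm:agnostic}). The best tolerance we know of is the $O(\log n/n)$ of \citet{KL}. This reduction uses no assumption.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Noiseless, error $1/10$ & Logistic, excess risk $\eps$\\
\midrule
Unlimited time, rank $r$ & $\tilde O(dr)$ & $\tilde O(dr/\eps)$\\
Polynomial time, any rank & $\tilde O(d^2)$ & $\tilde O(\min\{d/\eps^2,d^2/\eps\})$\\
\midrule
Lower bound, rank two (CLWE) & $d^{1+c}$ & $d^{1+c}/\eps$ at $\eps=d^{-7}$\\
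Lower bound, rank one (planted vector) & $d^{2-\delta}$ & $d^{-\delta}\min\{d/\eps^2,d^2/\eps\}$\\
\bottomrule
\end{tabular}
\caption{Number of labeled pairs. The lower bounds concern polynomial-time learners, and $\delta>0$ is arbitrary.}
\label{tbl:main}
\end{table}

\subsection{Why a Second Dimension is Hard}
Lattice assumptions are known to produce linear prediction problems that are hard because of a few outliers \citep{DKMR,Tiegel}. These do not directly apply here. Our model has no outliers, and it is easy once there are enough examples.

We close this gap by appending coordinates to each example, chosen with no knowledge of where the outliers are. A rank-two metric can use these coordinates to recognize the outliers and correct them. The data then follow the model exactly, in a dimension far below the number of examples. A learner that exploits low rank would therefore solve the original hard problem.

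\subsection{Outline}
Section~\ref{sec:model} states the model and the assumptions. Section~\ref{sec:absorb} gives two ways to absorb outliers. Sections~\ref{sec:lattice} and~\ref{sec:tight} prove the lower bounds for rank two and rank one. Section~\ref{sec:related} discusses earlier work.

\section{Model and Key Observations}\label{sec:model}

\subsection{Data and Model Assumptions}
An \emph{instance of rank $r$} consists of a distribution of $z$ on $\Q^d$, a real p.s.d.\ matrix $M^*$ of rank at most $r$, and a threshold $\tau^*\ge0$. With $\sigma(u)=1/(1+e^{-u})$, labels follow one of two rules:
\begin{equation}\tag{Noiseless Labels}
\ell=+1\quad\text{if and only if}\quad s^*(z)\ge0,
\end{equation}
\begin{equation}\tag{Logistic Labels}
P(\ell=+1\mid z)=\sigma(s^*(z)),\qquad \|z\|^2_{M^*}\le4,\quad\tau^*\le4 .
\end{equation}
These are the label models of \citet{ALP}. We bound $\|z\|_{M^*}^2$ rather than $\|z\|$ and $\|M^*\|$ separately, so that the problem does not depend on the units of the coordinates.

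A \emph{learner} is a randomized algorithm. It receives $N$ labeled examples and an independent test point $z$, and outputs a number $\hat s$. With noiseless labels its \emph{error} is $P(\ell\hat s\le0)$. With Logistic labels its \emph{excess risk} is
\[
\E\big[\log\sigma(\ell s^*(z))-\log\sigma(\ell\hat s)\big].
\]
Both are averaged over the training set, the test example and the learner's coins. A learner is \emph{efficient, with exponent $K\ge1$,} if it runs in time $O(\Lambda^K)$ on inputs of bit length $\Lambda$.

\subsection{Hardness Assumptions}
The \emph{advantage} of a test is its probability of accepting in the planted case minus that in the null case. In both problems below, $w$ is a uniformly random unit vector in $\R^n$ shared by all samples, and $g\sim\N(0,1)$ is fresh for each sample. As usual, reductions read real inputs and perform real arithmetic to any polynomial number of bits.

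A CLWE sample is a pair $(x,b)$ with $x\sim\N(0,I_n)$. In the planted case,
\[
b=\theta(x)+g/n \pmod{2\pi},\qquad \theta(x)=6\sqrt n\,\langle w,x\rangle .
\]
In the null case, $b$ is uniform and independent of $x$.

\medskip\noindent\textbf{Lattice Assumption.} \emph{There is $c_0>0$ such that no randomized algorithm running in time $2^{c_0n}$, with access to CLWE samples, has advantage at least $1/4$ for all large $n$.}
\medskip

\citet{BRST} introduced CLWE. For these parameters they give a quantum reduction to it from worst-case lattice problems in dimension $n$ with polynomial approximation factors.

In the second problem, null samples are drawn from $\N(0,I_n)$. A planted sample is
\[
x=(\varsigma+n^{-C}g)\,w+(I-ww^\top)x',
\]
where $\varsigma$ is a uniform sign and $x'\sim\N(0,I_n)$.

\medskip\noindent\textbf{Planted Vector Assumption.} \emph{For all constants $\delta,C>0$, no polynomial-time algorithm given $\lfloor n^{2-\delta}\rfloor$ samples has advantage at least $1/4$ for all large $n$.}
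\medskip

The quadratic threshold is supported by the low-degree lower bounds of \citet{MW} and \citet{DDW}. The small noise is needed, since lattice reduction solves the problem without it \citep{ZSWB}.

\subsection{What Can be Achieved}
The following is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
On instances of rank $r$, a learner with unlimited time attains error, or excess risk, $O(dr\log N/N)$. On instances of any rank, efficient learners attain error $O(d^2\log N/N)$ and excess risk
\[
O\Big(\min\Big\{\sqrt{d\log N/N},\ d^2\log N/N\Big\}\Big).
\]
\end{proposition}

Our reductions use a small excess risk only to predict the sign of the score.

\begin{observation}\label{obs:sign}
If the excess risk is at most $\eps$ and $0<\alpha\le1$, then
\[
P\big(|s^*(z)|\ge\alpha\ \text{ and }\ s^*(z)\hat s\le0\big)\le16\eps/\alpha^2 .
\]
\end{observation}
\begin{proof}
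Given $z$ and $\hat s$, the excess risk is the Kullback--Leibler divergence between coins with parameters $\sigma(s^*(z))$ and $\sigma(\hat s)$. On the stated event these differ by at least $\sigma(\alpha)-\frac12\ge\alpha/5$. By Pinsker's inequality the divergence is then at least $2\alpha^2/25\ge\alpha^2/16$. Apply Markov's inequality.
\end{proof}

\section{Rank-Two Metrics Absorb Outliers}\label{sec:absorb}

\subsection{Correcting Signs}
The first construction multiplies a linear predictor by a polynomial that is negative exactly at its mistakes. This is a real analogue of the error locator of \citet{WB}.

\begin{lemma}\label{lem:locator}
Let $(x_i,\ell_i)\in\R^n\times\{\pm1\}$ for $i\in[m]$. Suppose that some $u\in\R^n$ has $\ell_i\langle u,x_i\rangle>0$ for all but at most $n$ indices. Set
\[
z_i=(x_i,1,i,i^2,\ldots,i^{4n})\in\R^{5n+1}.
\]
Then there is $A\in\R^{(5n+1)\times2}$ with $\ell_i(\|A^\top z_i\|^2-1)>0$ for every $i$.
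\end{lemma}
\begin{proof}
Add a sufficiently small positive constant to $\langle u,x_i\rangle$ to obtain $\lambda_i$. Then no $\lambda_i$ is zero, and $W=\{i:\ell_i\lambda_i<0\}$ has at most $n$ elements. Define
\[
E_i=\prod_{j\in W}\big((i-j)^2-\tfrac14\big).
\]
This is negative for $i\in W$ and positive otherwise, so $\ell_i\lambda_iE_i>0$ for all $i$. Since $E_i$ has degree at most $2n$ in $i$, each of $1$, $\lambda_i$, $E_i$ and $E_i^2$ is a linear function of $z_i$. For any $\eta>0$ we can therefore choose $A$ with
\[
A^\top z_i=\big(1-\tfrac12\eta^2E_i^2,\ \ \eta E_i+\eta^2\lambda_i\big).
\]
The terms of order $\eta^2$ in the squared norm cancel, leaving
\[
\|A^\top z_i\|^2-1=2\eta^3\lambda_iE_i+\eta^4\big(\lambda_i^2+\tfrac14E_i^4\big).
\]
For small $\eta$ this has sign $\ell_i$ for every $i$.
\end{proof}

The points $z_i$ can be computed without knowing $u$, $W$ or $\eta$. This gives a reduction.

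\begin{theorem}\label{thm:agnostic}
Suppose an efficient learner has error at most $1/10$ from $N(d)$ examples on all noiseless instances of rank two. Let $N=N(5n+1)$. Then a polynomial-time algorithm using fewer than $20N$ labeled examples predicts a new label with error at most $1/5$, for every distribution on $\Q^n\times\{\pm1\}$ under which some $u$ satisfies
\[
P(\ell\langle u,x\rangle\le0)\le\frac{n}{400N}.
\]
\end{theorem}
\begin{proof}
Let $m=20N$. Put $m-1$ labeled examples and the test point in a uniformly random order, with the test point in position $i^*$. Form $z_1,\ldots,z_m$ as in Lemma~\ref{lem:locator}, and draw $N$ indices uniformly with replacement. If $i^*$ is drawn, which has probability at most $1/20$, answer arbitrarily. Otherwise run the learner on the drawn examples with test point $z_{i^*}$.

By Markov's inequality, $u$ makes more than $n$ mistakes on the $m$ points with probability at most $1/20$. Condition on an ordered, fully labeled list on which it makes at most $n$. By the lemma, the uniform distribution on this list is a noiseless instance of rank two. By exchangeability, $i^*$ is still uniform. So the learner, if always run with the true labels, errs with probability at most $1/10$. The three failure probabilities sum to $1/5$.
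\end{proof}

With $N(d)=\tilde O(d^2)$ the tolerated noise is $\tilde\Omega(1/n)$, as in \citet{KL}. Any polynomial saving in $N(d)$ improves it by the same factor.

\begin{remark}[All pairs]\label{rem:pairs}
\citet{ALP} ask about the benefit of labeling all pairs among $N$ independent points. Theorem~\ref{thm:agnostic} also covers learners with this access, if their error is at most $1/20$. Draw each point as the origin with probability $1/2$, and otherwise uniformly from the $z_i$. All $A^\top z_i$ tend to $(1,0)$ as $\eta\to0$, so two points of the same kind are always Close. A pair of the origin and $z_i$ has label $\ell_i$. Hence the reduction can supply all labels, and the error on mixed pairs is at most $1/10$.
\end{remark}

\subsection{Correcting Values}
To simulate Logistic labels we must control the values of the scores, which Lemma~\ref{lem:locator} does not do. The second construction groups the examples into bundles. The metric sends each bundle near one of the two coordinate axes of $\R^2$, and the axis decides which of two linear predictors determines the score. One predictor handles the ordinary bundles. The other memorizes the bundles that contain an outlier.

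\begin{lemma}\label{lem:switch}
Partition $[m]$ into $D$ bundles, and let $\beta(i)\in[D]$ be the bundle of $i$. Let $\phi_i,u\in\R^D$, $\xi_i\in\{\pm1\}^D$ and $h_i\in[-1,1]$. Let $S$ be a union of bundles, and let $\Xi$ be the matrix with rows $\xi_i$, $i\in S$. Suppose that
\begin{enumerate}
\item $|\langle u,\phi_i\rangle|\le D$ for all $i$, and $|\langle u,\phi_i\rangle-h_i|\le2/D$ for $i\notin S$;
\item $\Xi\Xi^\top\succeq|S|\,I$.
\end{enumerate}
Set $z_i=(e_{\beta(i)},\phi_i,\xi_i)\in\R^{3D}$. For every $0<\gamma\le D^{-3}$ there is $A\in\R^{3D\times2}$ with
\[
\big|\,\|A^\top z_i\|^2-1-2\gamma h_i\big|\le6\gamma/D\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
By the second condition, the equations $\langle v,\xi_i\rangle=h_i$ for $i\in S$ have a solution with $\|v\|\le1$. Let $\mu_i$ be the indicator of $i\in S$. Both $\mu_i$ and $1-\mu_i$ are linear in $e_{\beta(i)}$, so we can take
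\[
A^\top z_i=\big(1-\mu_i+\gamma\langle u,\phi_i\rangle,\ \ \mu_i+\gamma\langle v,\xi_i\rangle\big).
\]
Then
\[
\|A^\top z_i\|^2-1=2\gamma\big[(1-\mu_i)\langle u,\phi_i\rangle+\mu_i\langle v,\xi_i\rangle\big]
+\gamma^2\big[\langle u,\phi_i\rangle^2+\langle v,\xi_i\rangle^2\big].
\]
The first term is within $4\gamma/D$ of $2\gamma h_i$. The second is at most $2\gamma^2D^2\le2\gamma/D$.
\end{proof}

\section{A Lower Bound from Lattices}\label{sec:lattice}

\begin{theorem}\label{thm:lattice}
Under the Lattice Assumption, for every $K$ there is $c>0$ such that no learner with exponent $K$ achieves either of the following for all large $d$:
\begin{enumerate}
\item[(a)] error at most $1/10$ from $d^{1+c}$ examples, on all noiseless instances of rank two;
\item[(b)] excess risk at most $\eps=d^{-7}$ from $d^{1+c}/\eps$ examples, on all Logistic instances of rank two.
\end{enumerate}
\end{theorem}

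We first show that $\cos\theta(x)$ is a linear function of few features, except on rare outliers. We then show how to generate noisy labels for it from CLWE samples.

Let $L$ be an integer with $L_0\le L\le n^{1/10}$, where $L_0$ is a large absolute constant. Throughout this section $n$ is large and
\[
t=\lceil n/L\rceil,\qquad D=L^{2t},\qquad c=L^{-6}.
\]
These choices give
\begin{equation}\label{eq:sizes}
\log D=O(n\log L/L),\qquad D^2\le e^{n/4},\qquad D^c\ge e^{n/L^7}\ge e^{n^{0.3}}.
\end{equation}

\subsection{A Linear Predictor with Rare Outliers}
Let $\tilde x$ be $x$ rounded to $n^2$ binary places. There are at most $\binom{n+t}{t}\le(e(L+1))^t\le D$ monomials of degree less than $t$ in $\tilde x$. Let $\phi(x)\in\Q^D$ list them, padded with zeros.

\begin{lemma}\label{lem:taylor}
For every unit vector $w$ there is $u\in\R^D$ such that, for $x\sim\N(0,I_n)$,
\[
P\big(|\langle u,\phi(x)\rangle-\cos\theta(x)|>2/D\big)\le D^{-5c},\qquad
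P\big(|\langle u,\phi(x)\rangle|>D\big)\le2e^{-n/2}.
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta(x)\sim\N(0,36n)$ and $\tilde\theta=\theta(\tilde x)$. Then $|\theta-\tilde\theta|\le6n2^{-n^2}\le1/D$. Choose $u$ so that $\langle u,\phi(x)\rangle$ is the Taylor polynomial of $\cos$ of order $t-1$, evaluated at $\tilde\theta$. Its distance from $\cos\tilde\theta$ is at most
\[
|\tilde\theta|^t/t!\le(e|\tilde\theta|/t)^t .
\]
If $|\theta|\le t/(3L^2)$, this is at most $L^{-2t}=1/D$. The opposite event has probability at most
\[
2\exp\Big(-\frac{t^2}{648L^4n}\Big)\le2\exp\Big(-\frac{t}{648L^5}\Big)\le\exp\Big(-\frac{10t\ln L}{L^6}\Big)=D^{-5c}.
\]
For the second claim, $|\theta|\le6n$ except with probability $2e^{-n/2}$. In that case $|\langle u,\phi(x)\rangle|\le1+(7eL)^t\le D$.
\end{proof}

\subsection{Simulating the Label Noise}
A learner in part (b) sees each point many times, and expects independent labels with the correct bias. We have only one noisy reading $b$ of $\theta(x)$, and using $b$ in place of $\theta(x)$ is not accurate enough. The next lemma removes the effect of this noise.

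\begin{lemma}\label{lem:labels}
Suppose $T\gamma^2\le(8n)^{-3}$. There is a procedure that draws CLWE samples, runs in time $\mathrm{poly}(n,T)$, and outputs $(x,\ell_1,\ldots,\ell_T)$. In the planted case its output is within total variation $O(e^{-n})$ of the following law: $x\sim\N(0,I_n)$, and given $x$ the $\ell_j$ are independent signs with mean $\gamma\cos\theta(x)$.
\end{lemma}
\begin{proof}
For $\ell\in\{\pm1\}^T$, let
\[
F_\ell(\zeta)=\prod_{j=1}^T(1+\gamma\ell_j\zeta)=\sum_kf_k(\ell)\zeta^k .
\]
The desired law has density $F_\ell(\cos\theta(x))$ with respect to the product of the Gaussian and uniform measures.

Let $R=8n$ and $\mathcal E=\{\ell:|\gamma\sum_j\ell_j|\le1/R\}$. If the signs are independent with means at most $\gamma$ in absolute value, then $|\E\,\gamma\sum_j\ell_j|\le R^{-3}$. Hoeffding's inequality then gives $P(\ell\notin\mathcal E)\le2e^{-R/8}=2e^{-n}$. This applies to both the uniform and the desired law.

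For complex $v$ we have $|1+v|\le\exp(\mathrm{Re}\,v+|v|^2/2)$. So for $\ell\in\mathcal E$ and $|\zeta|\le R$,
\[
|F_\ell(\zeta)|\le\exp(1+T\gamma^2R^2/2)\le3 .
\]
Cauchy's estimate gives $|f_k(\ell)|\le3R^{-k}$.

Next write $\cos^k\theta=\sum_{|j|\le k}\alpha_{kj}e^{\mathrm ij\theta}$, where the $\alpha_{kj}$ are nonnegative, symmetric in $j$, and sum to $1$. For $k\le n$ define
\[
G_k(b)=\sum_{|j|\le k}\alpha_{kj}\,e^{j^2/(2n^2)}e^{\mathrm ijb}.
\]
Then $G_k$ is real and $|G_k|\le2$. In the planted case, $\E[G_k(b)\mid x]=\cos^k\theta(x)$.

One trial of the procedure draws a sample $(x,b)$ and a uniform $\ell$. It rejects if $\ell\notin\mathcal E$, and otherwise accepts $(x,\ell)$ with probability
\[
\frac12\sum_{k=0}^nf_k(\ell)G_k(b).
\]
This lies in $[\frac14,\frac34]$, because $f_0=G_0=1$ and the other terms sum to at most $6/(R-1)$ in absolute value. We output the first accepted pair. If $n^2$ trials all reject, which has probability $e^{-\Omega(n^2)}$, we output anything.

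In the planted case, an accepted trial has unnormalized density
\[
\tfrac12\,\mathbf 1_{\mathcal E}(\ell)\sum_{k=0}^nf_k(\ell)\cos^k\theta(x).
\]
Twice this function is within $L_1$ distance $\sum_{k>n}3R^{-k}+2e^{-n}=O(e^{-n})$ of the desired density. Normalization changes the distance by at most a factor of two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lattice}}
We turn either kind of learner into a test for CLWE with advantage at least $1/4$. The learner's input will have length $D^{O(1)}$, with an absolute exponent. By \eqref{eq:sizes}, the test therefore runs in time $2^{O(Kn\log L/L)}$. Taking $L$ to be a large constant, depending on $K$ and $c_0$, contradicts the Lattice Assumption.

\paragraph{Part (a).}
Keep the samples with $|\cos b|\ge1/2$, an event of probability $2/3+o(1)$. Map each to the example $(\phi(x),\operatorname{sign}\cos b)$.

In the planted case, the vector $u$ of Lemma~\ref{lem:taylor} predicts the label correctly unless its approximation fails or $|g|>n/4$. Its error is thus at most $2(D^{-5c}+2e^{-n^2/32})$. With $d=5D+1$, this is less than $D/(400d^{1+c})$. Theorem~\ref{thm:agnostic} therefore predicts a held-out label with probability at least $4/5$.

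In the null case the held-out label is an independent fair sign. Accepting when the prediction is correct gives advantage at least $0.3-o(1)$.

\paragraph{Part (b).}
Set
\[
d=3D,\quad \gamma=400\sqrt\eps,\quad N=\lfloor d^{1+c}/\eps\rfloor,\quad B=\lceil D^{2c}\rceil,\quad m=BD,\quad T=\lceil2N/m\rceil .
\]
Then $\gamma\le D^{-3}$ and $m\le D^2\le e^{n/4}$. Also $T\gamma^2=O(D^{-c})$, so Lemma~\ref{lem:labels} applies by \eqref{eq:sizes}. The test is as follows.
\begin{enumerate}
\item Choose $i^*\in[m]$ uniformly. For each $i\ne i^*$, obtain $(x_i,\ell_{i1},\ldots,\ell_{iT})$ from Lemma~\ref{lem:labels}. For $i^*$, take a fresh sample $(x_{i^*},b^*)$ and $T$ fair signs as its labels.
\item Split $[m]$ into $D$ bundles of size $B$. Draw independent uniform $\xi_i\in\{\pm1\}^D$, and set $z_i=(e_{\beta(i)},\phi(x_i),\xi_i)$.
\item Draw $N$ indices uniformly with replacement. The $j$-th occurrence of $i$ gives the example $(z_i,\ell_{ij})$. Reject if some index occurs more than $T$ times.
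\item Run the learner with test point $z_{i^*}$, and accept if $\hat s\cos b^*>0$.
\end{enumerate}
In the null case $b^*$ is uniform and independent of the learner's input. So the test accepts with probability at most $1/2$.

Consider the planted case, and write $h_i=\cos\theta(x_i)$. Step 3 rejects with probability at most $me^{-N/(3m)}=o(1)$. We may assume that the $x_i$ are independent Gaussians and that all labels of point $i$ are conditionally independent with mean $h_i\gamma$, including those of $i^*$. This costs $O(me^{-n})+O(\gamma\sqrt T)=o(1)$ in total variation. After this change, $i^*$ is independent of the points and of the training set.

Let $S$ be the union of the bundles that contain an index with $|\langle u,\phi(x_i)\rangle-h_i|>2/D$. By Lemma~\ref{lem:taylor},
\[
\E|S|\le mBD^{-5c}\le4D^{1-c}.
\]
So with probability $1-o(1)$ we have $|S|\le D^{1-c/2}=o(D)$, and also $|\langle u,\phi(x_i)\rangle|\le D$ for every $i$. The $\xi_i$ are independent of $S$. Hence $\Xi\Xi^\top\succeq(D/2)I\succeq|S|I$ with probability $1-o(1)$ \citep[Theorem~4.6.1]{Ver}.

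On these events, Lemma~\ref{lem:switch} gives a metric of rank two, with $\tau^*=1$, whose scores satisfy
\[
|s^*(z_i)-2\gamma h_i|\le6\gamma/D\qquad\text{for all }i.
\]
Together with the uniform distribution on the $z_i$, it is a Logistic instance. Its labels have mean $\tanh(s^*(z_i)/2)=\gamma h_i+O(\gamma/D)$. So the simulated training set has Kullback--Leibler divergence $O(N\gamma^2/D^2)=o(1)$ from a true training set for this instance.

Finally, $\theta(x)$ is nearly uniform modulo $2\pi$, so $|h_{i^*}|\ge0.1$ with probability at least $0.93$. In that case $|s^*(z_{i^*})|\ge0.1\gamma$, and $s^*(z_{i^*})$ has the sign of $\cos b^*$ except with probability $o(1)$. By Observation~\ref{obs:sign}, the probability of missing the sign of such a score is at most $16\eps/(0.1\gamma)^2=0.01$. The test accepts with probability at least $0.92-o(1)$. \qed

\begin{remark}
By Remark~\ref{rem:pairs}, part (a) also holds for learners that see all pairs among $d^{1+c}$ points and have error at most $1/20$. Moreover, the proof allows $L=\lfloor n^\nu\rfloor$ for any constant $0<\nu\le1/10$. So if CLWE only requires time $2^{n^{1-\nu/2}}$, both parts hold with $d^c$ replaced by $\exp((\ln d)^{1-7\nu})$.
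\end{remark}

\section{A Tight Lower Bound for Rank One}\label{sec:tight}

The planted vector problem gives points that all have nearly the same length in a hidden rank-one metric. Slightly rescaling each point then encodes a label. A direct sum of smaller copies extends this to every accuracy.

\begin{theorem}\label{thm:tight}
Under the Planted Vector Assumption, for all constants $a,\delta>0$, no efficient learner achieves either of the following for all large $d$:
\begin{enumerate}
\item[(a)] error at most $1/10$ from $d^{2-\delta}$ examples, on all noiseless instances of rank one;
\item[(b)] excess risk at most $\eps=d^{-a}$ from $d^{-\delta}\min\{d/\eps^2,d^2/\eps\}$ examples, on all Logistic instances of rank one.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Let $p=\min\{a,1\}$, so that the sample size $N$ satisfies $N\eps\le d^{1+p-\delta}$. We may assume $\delta<p$. Given a challenge of $m=\lfloor n^{2-\delta/4}\rfloor$ samples in $\R^n$, set
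\[
d=\lceil n^{1/(p-\delta/4)}\rceil,\qquad J=\lfloor d/n\rfloor,\qquad\gamma=20\sqrt\eps .
\]
Then $Jm=\Omega(d^{1+p-\delta/2})$, and hence
\begin{equation}\label{eq:small}
\gamma^2n=o(1),\qquad \gamma^2N/(Jm)=o(1).
\end{equation}
Choose the constant $C$ in the assumption so that $n^{1-C}=o(\min\{\gamma,1/N\})$.

Pick $(j^*,i^*)\in[J]\times[m]$ uniformly. Let $x_{j^*1},\ldots,x_{j^*m}$ be the challenge. For every other $j$, generate $m$ planted samples $x_{ji}$ with an independent direction $w_j$. Draw independent uniform signs $\omega_{ji}$. Let $z_{ji}\in\Q^d$ equal
\[
(1+\gamma\omega_{ji})\,x_{ji}
\]
in the $j$-th block of $n$ coordinates, rounded to $d$ binary places, and zero elsewhere. Draw $N$ of these points uniformly with replacement. Give each draw a fresh label, equal to $+1$ with probability $\sigma(2\gamma\omega_{ji})$. Run the learner with test point $z_{j^*i^*}$, and accept if $\hat s\,\omega_{j^*i^*}>0$.

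In the planted case the $J$ blocks are identically distributed, so $(j^*,i^*)$ is independent of them. Let $v=(w_1,\ldots,w_J,0)$, $M^*=vv^\top$ and $\tau^*=1+\gamma^2$. With probability $1-o(1)$ all noise variables satisfy $|g|\le n$, and then
\[
s^*(z_{ji})=2\gamma\omega_{ji}+O(n^{1-C})\qquad\text{for all }j,i.
\]
So the training set is within total variation $O(Nn^{1-C})=o(1)$ of a true sample from a Logistic instance of rank one. By Observation~\ref{obs:sign} with $\alpha=\gamma$, the test accepts with probability at least $0.96-o(1)$.

In the null case, condition on $(j^*,i^*)$, the drawn indices, and all other points, signs and labels. Let $T$ be the number of times the test point was drawn. The sign $\omega_{j^*i^*}$ reaches the learner only through one vector with law $\N(0,(1\pm\gamma)^2I_n)$ and through $T$ labels. The divergence between the two possible laws is $O(\gamma^2n+\gamma^2T)$. Its expectation is $o(1)$ by \eqref{eq:small}. By Pinsker's inequality, the test accepts with probability at most $1/2+o(1)$. This contradicts the assumption.

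For (a), use the same points with $d=n$, $J=1$, $\gamma=1/n$, $C=3$ and $m=\lfloor n^{2-\delta/2}\rfloor$, and label point $i$ by its sign $\omega_i$. In the planted case, these are the noiseless labels of $(M^*,\tau^*)$ with probability $1-o(1)$. The test then accepts with probability at least $0.9-o(1)$. In the null case, the test point is drawn with probability at most $N/m=o(1)$, and $\gamma^2n=o(1)$. So the test accepts with probability at most $1/2+o(1)$.
\end{proof}

\section{Related Work on Linear DML and Computational Limits}\label{sec:related}

\subsection{Low-Rank Metric Learning}
Besides \citet{ALP}, sample complexity bounds for linear DML were given by \citet{VB} and, for low-rank metrics, by \citet{MJN}. \citet{AAEFY} and \citet{ACLM} determine the statistical complexity of related contrastive problems. For Gaussian differences and a known threshold, the noiseless rank-one problem is one-bit phase retrieval, which \citet{CY} solve efficiently from $O(d)$ examples. Theorem~\ref{thm:tight} shows that such a guarantee cannot be distribution-free.

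NP-hardness results for low-rank p.s.d.\ fitting, such as those of \citet{CH}, apply to algorithms that must output a low-rank matrix. They do not limit learners that only predict.

\subsection{Computational Sample Complexity}
\citet{DGR} and \citet{Ser} constructed concept classes for which efficient learners need extra examples, under cryptographic assumptions. \citet{BKST} do so from worst-case hardness. \citet{DLS} proved such a gap for agnostic learning of halfspaces over sparse vectors, from hardness of refuting random formulas. As in their work, we run the learner on draws from a fixed list of examples. \citet{BDT} and \citet{KKMR} obtain gaps for improper sparse regression from planted spike problems, and Theorem~\ref{thm:tight} is close to these in spirit. We know of no earlier sample lower bound of this kind for low-rank metrics.

\subsection{Sources of the Techniques}
Approximating a pseudorandom function by a polynomial outside a rare set is the approach of \citet{Dan} to the hardness of noisy halfspaces. \citet{DKMR} and \citet{Tiegel} carried it out for lattice problems, and \citet{SZB} used CLWE for the hardness of cosine neurons. Lemma~\ref{lem:taylor} follows this line. Storing sparse errors in a short string that is decoded by a quadratic map is an idea of \citet{JLS}, who use it over finite fields for obfuscation. Lemma~\ref{lem:labels} uses rejection sampling from a signed kernel, as in \citet{LBP}. The new step is to realize the correction inside a p.s.d.\ form of rank two, which turns hardness caused by outliers into a sample lower bound for an exactly specified model.

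\section{Conclusion and Discussion}
Fitting a full matrix to learn a low-rank metric appears wasteful, but some of this cost cannot be avoided. Under the Lattice Assumption, no efficient method comes within a factor $d^{o(1)}$ of the statistical optimum. Under the Planted Vector Assumption, full-rank convex fitting, followed by a random projection when $\eps$ is large, already has essentially the best sample complexity of any efficient method.

\subsection{Limitations}
The exponent $c$ in Theorem~\ref{thm:lattice} is small and decreases as the learner's running time grows. We have not derived the quadratic bound from a lattice assumption. That bound rests on the Planted Vector Assumption, for which we know no worst-case reduction. The lattice result also leaves rank one open.

The hard distributions are finitely supported and specially built. They do not have the density lower bound under which \citet{ALP} recover $M^*$, and our theorems do not rule out savings on well-conditioned data.

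\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
The score $\|A^\top z\|^2-\tau$ with $A\in\R^{d\times k}$ is a quadratic polynomial in $dk+1$ parameters. These scores therefore have pseudo-dimension $O(dk)$ \citep{GJ}.

With noiseless labels, the VC bound shows that any consistent metric of rank $r$ has expected error $O(dr\log N/N)$. Linear programming finds a consistent quadratic threshold function, which has expected error $O(d^2\log N/N)$.

For Logistic labels, let $\mathcal R$ and $\mathcal R_N$ be the true and empirical Logistic risks, and let
\[
\mathcal F_k=\big\{z\mapsto\min\{\|A^\top z\|^2,8\}-\tau:\ A\in\R^{d\times k},\ \tau\in[0,4]\big\}.
\]
This class is bounded and has pseudo-dimension $O(dk)$. The loss is $1$-Lipschitz. Given $z$, its expectation is strongly convex on $[-8,8]$ and minimized at $s^*(z)$. So the second moment of the excess loss is at most a constant times its mean. The localized bound for such classes \citep[Theorem~3.3]{BBM} gives
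\begin{equation}\label{eq:oracle}
\E\sup_{s\in\mathcal F_k}\Big[\mathcal R(s)-\mathcal R(s^*)-2\big(\mathcal R_N(s)-\mathcal R_N(s^*)\big)\Big]=O(dk\log N/N).
\end{equation}
Minimizing $\mathcal R_N$ over $\mathcal F_r$ to within $1/N$ proves the claim for unlimited time.

For an efficient learner, minimize $\mathcal R_N$ over $M\succeq0$ and $\tau\in[0,4]$, subject to $\|z_i\|_M^2\le4$ for all training points. After restricting $M$ to the span of these points, the feasible set is a bounded convex body of polynomial bit size. The ellipsoid method therefore finds a feasible $(M,\tau)$ whose empirical risk is at most $\mathcal R_N(s^*)+1/N$. Its truncated score lies in $\mathcal F_d$, so \eqref{eq:oracle} gives excess risk $O(d^2\log N/N)$.

For the other bound we use a random projection, following \citet{AV}. Let $A=M^{1/2}G/\sqrt k$, where $G$ is a $d\times k$ matrix of independent signs. For a training point, $U=\|A^\top z_i\|^2$ has mean $\|z_i\|_M^2\le4$ and variance at most $32/k$. The second derivative of the loss is at most $1/4$, so the projection raises its expectation by at most $4/k$. Truncation adds at most $\E(U-8)_+\le\mathrm{Var}(U)/16\le2/k$. By \eqref{eq:oracle}, the excess risk is $O(1/k+dk\log N/N)$. If $N\ge d\log N$, take $k=\lceil\sqrt{N/(d\log N)}\rceil$. Otherwise the bound holds for the constant prediction $0$. \qed

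\begin{thebibliography}{99}\small
\bibitem[Alishahi et al.(2023)]{ALP} M. Alishahi, A. Little, and J. M. Phillips. Linear distance metric learning with noisy labels. arXiv:2306.03173, 2023.
\bibitem[Alon et al.(2024)]{AAEFY} N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. \emph{ICLR}, 2024.
\bibitem[Arriaga and Vempala(2006)]{AV} R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
\bibitem[Arvanitakis et al.(2026)]{ACLM} D. Arvanitakis, V. Chatziafratis, Y. Luo, and K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.
\bibitem[Bartlett et al.(2005)]{BBM} P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.
\bibitem[Blanc et al.(2025)]{BKST} G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.
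\bibitem[Bruna et al.(2021)]{BRST} J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Buhai et al.(2024)]{BDT} R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024.
\bibitem[Chawin and Haviv(2025)]{CH} D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.
\bibitem[Chen and Yuan(2024)]{CY} J. Chen and M. Yuan. One-bit phase retrieval: Optimal rates and efficient algorithms. arXiv:2405.04733, 2024.
\bibitem[Daniely(2016)]{Dan} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem[Daniely et al.(2013)]{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
\bibitem[Davis et al.(2021)]{DDW} D. Davis, M. D\'iaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
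\bibitem[Decatur et al.(1997)]{DGR} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{COLT}, 1997.
\bibitem[Diakonikolas et al.(2022)]{DKMR} I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
\bibitem[Goldberg and Jerrum(1995)]{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Jain et al.(2021)]{JLS} A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.
\bibitem[Kearns and Li(1993)]{KL} M. Kearns and M. Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem[Kelner et al.(2024)]{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
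\bibitem[Lou et al.(2024)]{LBP} M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
\bibitem[Mao and Wein(2021)]{MW} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem[Mason et al.(2017)]{MJN} B. Mason, L. Jain, and R. Nowak. Learning low-dimensional metrics. \emph{NeurIPS}, 2017.
\bibitem[Servedio(2000)]{Ser} R. Servedio. Computational sample complexity and attribute-efficient learning. \emph{Journal of Computer and System Sciences}, 60, 2000.
\bibitem[Song et al.(2021)]{SZB} M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\bibitem[Tiegel(2023)]{Tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem[Verma and Branson(2015)]{VB} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. \emph{NeurIPS}, 2015.
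\bibitem[Vershynin(2018)]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Welch and Berlekamp(1986)]{WB} L. Welch and E. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
\bibitem[Zadik et al.(2022)]{ZSWB} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\end{thebibliography}

\end{document}
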